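\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Ls}{L_{\mathrm{sensi}}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the optimality of proportional covariation in monomial models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When some probabilities of a discrete graphical model are changed, the rest of
each affected distribution is usually rescaled by a common factor. Leonelli and
Riccomagno studied this proportional covariation in regular monomial models.
Their main theorem states that it minimizes the I-divergence in simple, complete
and ordered sensitivity analyses. We give one short argument for all three
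classes, based on an identity with a single term for each affected distribution.
Complete and ordered analyses have to be understood as in the original proof:
under the weaker divisibility conditions by which they were defined, the
statement fails for a Bayesian network with three vertices. The same identity
gives a necessary and sufficient condition for optimality, and so covers every
choice of varied parameters for which the conclusion of the theorem is true. The
result for naive Bayes classifiers follows at once.
\end{abstract}

\begin{keyword}
Bayesian networks \sep Covariation \sep I-projections \sep Monomial models
\sep Sensitivity analysis.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A sensitivity analysis asks how much the conclusions drawn from a model depend
on the numbers put into it. In a Bayesian network (BN) these numbers are
conditional probabilities, so that none can be changed alone: other entries of
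the same distribution must be \emph{covaried} to keep the total equal to one.
The standard rule multiplies them all by the same factor and is called
\emph{proportional} covariation \cite{Laskey1995,Renooij2014}.

The rule is supported by results showing that it disturbs the joint distribution
as little as possible. Chan and Darwiche \cite{Chan2005} proved this for their
distance when one parameter of a BN is varied, and studied changes of several
parameters in \cite{Chan2004}. Leonelli, G\"orgen and Smith \cite{Leonelli2017}
proved it for that distance and for $\phi$-divergences when one parameter is
varied in each distribution of a single conditional probability table (CPT).
Leonelli and Riccomagno \cite{LR} then allowed varied parameters that multiply
one another. Working in monomial models, they described the distributions that
satisfy a Pythagorean identity \cite[Theorem~3]{LR}. From this they derived their
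main result \cite[Theorem~4]{LR}: proportional covariation minimizes the
I-divergence in \emph{simple}, \emph{complete} and \emph{ordered}
analyses.\footnote{Numbering refers to the revised text of arXiv:1901.02058,
which uses these three names.} Their proof, the only one we know of, expands
three divergences over subsets of the parameters. It then cancels the resulting
sum class by class, using a further decomposition and repeated summation for
the last two classes.

Here these expansions are replaced by one observation. Apart from a non-negative
term that vanishes at proportional covariation, the divergence depends on the
covariation only through the probabilities of \emph{using} the affected
distributions. In the three classes no covariation can change these
probabilities. The whole proof consists of Lemma~\ref{lem:use} and
Theorems~\ref{thm:identity} and~\ref{thm:main}, and the only outside fact it
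needs is Gibbs' inequality.

One correction is unavoidable. The definitions of complete and ordered analyses
in \cite{LR} are weaker than the property from which the proof there starts, and
under the weaker conditions the theorem is false (Example~\ref{ex:counter}). We
prove it under hypotheses implied by that property. We also show that the
constancy of the probabilities above is necessary as well as sufficient
(Theorem~\ref{thm:iff}). Hence no choice of varied parameters for which the
theorem holds is lost, however its hypotheses are read.

Two of the ideas are classical. Our identity is a form of the chain rule for the
I-divergence \cite[Section~2.5]{Cover2006}. For one changed distribution in a
BN, that rule gives the familiar product of a parent probability and a local
divergence \cite{Chan2005,Leonelli2017}. Recognizing an I-projection from the
constant expectation of a log-likelihood ratio is the method of Csisz\'ar
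\cite{Csiszar1975}. What is added here is a derivation of the chain rule from
normalization alone, with no graph or tree, together with the common argument
for the three classes, the converse and the counterexample.

Sections~\ref{sec:mm} to~\ref{sec:sens} set out monomial models, I-projections
and covariation. Section~\ref{sec:multi} defines the three classes and compares
the definitions with those of \cite{LR}. Section~\ref{sec:opt} proves optimality
and applies it to classifiers, and a discussion follows. Two proofs that the
main theorem does not need are given in \ref{sec:proofs}.

\section{Monomial models}
\label{sec:mm}

Write $[k]=\{1,\dots,k\}$ and let $|v|$ be the sum of the entries of a vector
$v$. Let $S=\{S_1,\dots,S_n\}$ be a partition of $[k]$ into \emph{blocks} and put
\[
\Theta=\{\theta\in\mathbb{R}_{>0}^k: |\theta_{S_i}|=1 \text{ for all } i\in[n]\}.
\]
Let $\Y$ be a finite set of \emph{atoms} and $A$ a matrix of non-negative
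integers with $k$ columns and one row $A_y$ per atom.

\begin{definition}[\cite{LR}]
The pair $(A,S)$ defines a \emph{monomial model} (MM) if
$P_\theta(y)=\theta^{A_y}=\prod_{j\in[k]}\theta_j^{A_{y,j}}$ is a probability
distribution on $\Y$ for every $\theta\in\Theta$. The model is
\emph{multilinear} if all entries of $A$ are $0$ or $1$, and \emph{regular} if
moreover each row has at most one $1$ in each block.
\end{definition}

Normalization at every $\theta\in\Theta$ is the property, used throughout
\cite{LR}, that covariation never leaves the model. As in that paper, all MMs
below are regular.\footnote{Whether a multilinear MM must be regular is left
open in \cite[Section~2]{LR}. It must. Suppose that two parameters
$\theta_j,\theta_l$ of one block share a monomial, and replace them by
$\theta_j+t,\theta_l-t$. The coefficient of $t^2$ in $\sum_y\theta^{A_y}$ is then
strictly negative, so this sum cannot equal one for all small $t$.}

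An atom $y$ \emph{uses} a set $B\subseteq[k]$ if $A_{y,j}=1$ for some $j\in B$.
Let $E(B)$ be the set of such atoms, and abbreviate
\[
E(j)=E(\{j\}),\qquad E_i=E(S_i).
\]
Each parameter turns out to be a conditional probability.

\begin{lemma}
\label{lem:use}
For all $\theta\in\Theta$, $i\in[n]$ and $j\in S_i$, we have
$P_\theta(E(j))=\theta_jP_\theta(E_i)$.
\end{lemma}

\begin{proof}
Fix the parameters outside $S_i$. By regularity, $E_i$ is the disjoint union of
the $E(j)$ with $j\in S_i$, and $P_\theta(E(j))=c_j\theta_j$ and
$P_\theta(\Y\setminus E_i)=b$, where $b$ and the $c_j$ do not involve
$\theta_{S_i}$. Thus $b+\sum_{j\in S_i}c_j\theta_j=1$ for every positive
$\theta_{S_i}$ of sum one. Moving a little mass from one coordinate to another
shows that the $c_j$ have a common value $c$, and
$P_\theta(E_i)=\sum_{j\in S_i}c\,\theta_j=c$.
\end{proof}

\subsection{Bayesian networks}

In a BN the probability of an atom is a product with one conditional probability
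for each vertex. A BN is therefore a regular MM, with one block for each vertex
and each configuration of its parents. The event $E_i$ says that the parents
take that configuration, and Lemma~\ref{lem:use} is the product rule of
probability. The linearity exploited in its proof is well known for BNs
\cite{Castillo1997,Darwiche2003}.

\section{I-projections}
\label{sec:proj}

\begin{definition}
For strictly positive distributions $P$ and $Q$ on a finite set, the
\emph{I-divergence} is $\D(Q\|P)=\sum_yQ(y)\ln\bigl(Q(y)/P(y)\bigr)$. An
\emph{I-projection} of $P$ onto a set $L$ of such distributions is a minimizer
of $\D(Q\|P)$ over $Q\in L$.
\end{definition}

Gibbs' inequality states that $\D(Q\|P)\geq0$, with equality only if $Q=P$.
Consequently, if $\tilde P\in L$ satisfies the Pythagorean identity
\begin{equation}
\label{eq:pyth}
\D(Q\|P)=\D(Q\|\tilde P)+\D(\tilde P\|P)
\end{equation}
for all $Q\in L$, then $\tilde P$ is the unique I-projection of $P$ onto $L$.
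For this $L$ need be neither closed nor convex.

\section{Sensitivity analysis}
\label{sec:sens}

Let $P=P_\theta$ and let $\emptyset\neq V\subset[k]$ index the \emph{varied}
parameters. Put $V_i=V\cap S_i$, assume $V_i\neq S_i$, and number the blocks so
that $V_i\neq\emptyset$ exactly when $i\in[r]$. Let $C=S_1\cup\dots\cup S_r$. The
parameters indexed by $C\setminus V$ are \emph{covaried} and those indexed by
$F=[k]\setminus C$ are \emph{fixed}. The varied parameters receive new positive
values $\tilde\theta_V$, with $|\tilde\theta_{V_i}|<1$ for $i\in[r]$. The
distributions that result from all possible covariations form the set
\[
\Ls=\{P_{\bar\theta}:\bar\theta\in\Theta,\ \bar\theta_F=\theta_F,\
\bar\theta_V=\tilde\theta_V\}.
\]

\begin{definition}
The \emph{proportional covariation} of $P$ is
$\tilde P=P_{\tilde\theta}\in\Ls$, where $\tilde\theta_F=\theta_F$ and, for
$i\in[r]$ and $j\in S_i\setminus V_i$,
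\[
\tilde\theta_j=\alpha_i\theta_j,\qquad
\alpha_i=\frac{1-|\tilde\theta_{V_i}|}{1-|\theta_{V_i}|}.
\]
\end{definition}

\section{Multi-way sensitivity analyses}
\label{sec:multi}

The three classes are three ways in which the events $E_1,\dots,E_r$ can be
arranged.

\begin{definition}
\label{def:multi}
A sensitivity analysis is
\begin{itemize}
\item \emph{simple} if $E_1,\dots,E_r$ are pairwise disjoint;
\item \emph{complete} if $E_1=\dots=E_r$;
\item \emph{ordered} if, for some numbering of the first $r$ blocks,
$E_{i+1}\subseteq E(V_i)$ for all $i<r$.
\end{itemize}
\end{definition}

The first condition says that no monomial contains two parameters indexed by
$C$, which is the definition in \cite{LR}. To compare the other two, call
$H(y)=\{j\in C:A_{y,j}=1\}$ the \emph{pattern} of $y$. Reading tuples as sets,
\cite[Definition~10]{LR} attaches to complete and ordered analyses the lists
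\[
\mathcal H_{\mathrm{com}}=S_1\times\dots\times S_r,\qquad
\mathcal H_{\mathrm{ord}}=(V_1\times\dots\times V_r)\cup
\bigcup_{l\in[r]}V_1\times\dots\times V_{l-1}\times(S_l\setminus V_l).
\]
Two conditions on such a list need to be kept apart:
\begin{itemize}
\item[(D)] for each $H$ in the list, $\prod_{j\in H}\theta_j$ divides some
monomial $\theta^{A_y}$;
\item[(P)] each non-empty pattern belongs to the list.
\end{itemize}
The definition in \cite{LR}, as explained by the examples after it, asks for
(D).\footnote{Read word for word, it asks for one atom $y$ serving all $H$.
Regularity excludes this, since each list involves two different indices of
$S_1$.} The proof \cite[Appendix~A.2]{LR} starts from (P) for complete analyses
and refers the ordered case back to that one. But (D) does not imply (P), and by
Example~\ref{ex:counter} it does not imply optimality.

Definition~\ref{def:multi} includes every analysis satisfying (P). Indeed, a
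member of $\mathcal H_{\mathrm{com}}$ meets all of $S_1,\dots,S_r$, and a member
of $\mathcal H_{\mathrm{ord}}$ that meets $S_{i+1}$ also meets $V_i$. For ordered
analyses the definition is more general than (P). It expresses the informal
description in \cite[Section~5]{LR}, in which each varied probability is
conditional on the events of the earlier ones.

\section{The optimality of proportional covariation}
\label{sec:opt}

\subsection{A decomposition of the I-divergence}

For $i\in[r]$ let
$d_i=\sum_{j\in S_i}\tilde\theta_j\ln(\tilde\theta_j/\theta_j)$ be the
I-divergence that proportional covariation produces within the block $S_i$.

\begin{theorem}
\label{thm:identity}
For any choice of $V$ and every $Q\in\Ls$,
\begin{equation}
\label{eq:identity}
\D(Q\|P)=\D(Q\|\tilde P)+\sum_{i\in[r]}d_i\,Q(E_i).
\end{equation}
\end{theorem}

\begin{proof}
Let $Q=P_{\bar\theta}$. Averaging
$\ln\bigl(\tilde P(y)/P(y)\bigr)=\sum_{j\in C}A_{y,j}\ln(\tilde\theta_j/\theta_j)$
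under $Q$ and applying Lemma~\ref{lem:use} gives
\[
\D(Q\|P)-\D(Q\|\tilde P)
=\sum_{j\in C}Q(E(j))\ln\frac{\tilde\theta_j}{\theta_j}
=\sum_{i\in[r]}Q(E_i)\sum_{j\in S_i}\bar\theta_j\ln\frac{\tilde\theta_j}{\theta_j}.
\]
The vectors $\bar\theta$ and $\tilde\theta$ agree on $V_i$. They have the same
total on $S_i\setminus V_i$, where the logarithm is the constant $\ln\alpha_i$.
So the inner sum equals $d_i$.
\end{proof}

The next consequence is not needed for the main theorem. It recovers the
characterization in \cite[Theorem~3]{LR} and reduces its sum over subsets to $r$
terms. In its statement and proof, a parameter vector with a set as subscript
stands for the product of the corresponding entries. We write
$\Y_H=\{y:H(y)=H\}$, and $\alpha_H$ for the product of the $\alpha_i$ such that
$H$ meets $S_i\setminus V_i$.

\begin{corollary}
\label{cor:gap}
For $Q=P_{\bar\theta}\in\Ls$, the difference
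$G(Q)=\D(Q\|P)-\D(Q\|\tilde P)-\D(\tilde P\|P)$ satisfies
\begin{align*}
G(Q)&=\sum_{i\in[r]}d_i\bigl(Q(E_i)-\tilde P(E_i)\bigr)\\
&=\sum_{\emptyset\neq H\subseteq C}\tilde\theta_{H\cap V}
\bigl(\bar\theta_{H\setminus V}-\tilde\theta_{H\setminus V}\bigr)
\ln\left(\alpha_H\frac{\tilde\theta_{H\cap V}}{\theta_{H\cap V}}\right)
\sum_{y\in\Y_H}\prod_{j\in F}\theta_j^{A_{y,j}}.
\end{align*}
Thus $Q$ satisfies \eqref{eq:pyth} if and only if either expression vanishes.
Moreover, $\tilde P$ is the unique I-projection of $P$ onto
$\{Q\in\Ls:G(Q)\geq0\}$.
\end{corollary}

See \ref{sec:proofgap} for the proof.

\subsection{Two examples}

By \eqref{eq:identity}, the only way to improve on $\tilde P$ is to make an
altered block less likely to be used.

\begin{example}
The examination model of \cite[Section~6.2]{LR} has blocks
$(\theta_1,\theta_2,\theta_3)$ and $(\psi_1,\psi_2,\psi_3)$, and atomic
probabilities $\theta_1\psi_1$, $\theta_1\psi_2$, $\theta_1\psi_3$, $\theta_2$,
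$\theta_3$. Here $Q(E_1)=1$ and $Q(E_2)=\bar\theta_1$, so that
$G(Q)=d_2(\bar\theta_1-\tilde\theta_1)$ when both blocks are altered. If
$\theta_1$ and $\psi_1$ are varied, $G$ vanishes on $\Ls$. If $\theta_2$ and
$\psi_1$ are varied, $\bar\theta_1$ is free, and $G$ vanishes on $\Ls$ only when
$d_2=0$.
\end{example}

\begin{example}
\label{ex:counter}
Consider the BN $Y_1\to Y_2\to Y_3$, where $Y_1$ is uniform on $[3]$ and
$Y_2,Y_3$ take values in $[2]$. Let $P(Y_2=1\mid Y_1=a)$ be $0.5$, $0.9$, $0.1$
for $a=1,2,3$, and let $P(Y_3=1\mid Y_2=b)$ be $0.1$, $0.5$ for $b=1,2$. Vary
$P(Y_1=1)$ to $0.2$ and $P(Y_3=1\mid Y_2=1)$ to $0.9$.

The product $P(Y_1=a)P(Y_3=c\mid Y_2=1)$ divides the monomial of the atom
$(a,1,c)$. So (D) holds for $\mathcal H_{\mathrm{com}}$. It holds for
$\mathcal H_{\mathrm{ord}}$ too, since each member of that list is contained in
a member of $\mathcal H_{\mathrm{com}}$.

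Here $E_1=\Y$, $E_2=\{Y_2=1\}$ and $d_2=0.8\ln9$. Under $\tilde P$ the law of
$Y_1$ is $(0.2,0.4,0.4)$ and $\tilde P(E_2)=0.5$. Let $Q\in\Ls$ give $Y_1$ the
law $(0.2,0.2,0.6)$, so that $Q(E_2)=0.34$. By \eqref{eq:identity},
\[
\D(Q\|P)-\D(\tilde P\|P)
=0.2\ln\tfrac12+0.6\ln\tfrac32-0.16\cdot0.8\ln9\approx-0.177.
\]
The two divergences are about $0.746$ and $0.923$. Hence (D) does not make
proportional covariation optimal, for either list.
\end{example}

\subsection{Proportional covariation as an I-projection}

We now prove \cite[Theorem~4]{LR}, for the analyses of
Definition~\ref{def:multi}.

\begin{theorem}
\label{thm:main}
If $Q(E_1),\dots,Q(E_r)$ are constant over $Q\in\Ls$, then \eqref{eq:pyth} holds
on $\Ls$ and $\tilde P$ is the unique I-projection of $P$ onto $\Ls$. This is the
case in every simple, complete or ordered analysis.
\end{theorem}

\begin{proof}
If the sum in \eqref{eq:identity} is constant, then setting $Q=\tilde P$ shows
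that it equals $\D(\tilde P\|P)$. This gives \eqref{eq:pyth} and the first claim.

For the second, fix $i,l\in[r]$. The atoms that use $S_l\setminus V_l$ lie either
all inside $E_i$ or all outside it:
\begin{itemize}
\item in a simple analysis, inside if $i=l$ and outside otherwise;
\item in a complete analysis, inside;
\item in an ordered analysis, inside if $i\leq l$, because $E_l\subseteq E_i$,
and outside if $i>l$, because $E_i\subseteq E(V_l)$ and no atom uses both $V_l$
and $S_l\setminus V_l$.
\end{itemize}
So one of the two sums of monomials $Q(E_i)$ and $Q(\Y\setminus E_i)$ contains no
covaried parameter of $S_l$. Since they add up to one, changing the covariation
in $S_l$ changes neither. Any two members of $\Ls$ are linked by such changes,
made one block at a time, and so $Q(E_i)$ is constant.
\end{proof}

The constancy condition cannot be weakened.

\begin{theorem}
\label{thm:iff}
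Fix $V$, $\tilde\theta_V$ and $\theta_F$, and hence $\Ls$. Proportional
covariation gives an I-projection onto $\Ls$ for every original value of
$\theta_C$ if and only if $Q(E_1),\dots,Q(E_r)$ are constant over $Q\in\Ls$.
\end{theorem}

See \ref{sec:proofiff} for the proof. The hypotheses of \cite[Theorem~4]{LR}
concern only $A$, $S$ and $V$, while its conclusion is asserted for all $\theta$
and $\tilde\theta_V$. By Theorem~\ref{thm:iff}, every triple $(A,S,V)$ for which
that conclusion is true falls under the first claim of Theorem~\ref{thm:main}.

\subsection{BN classifiers}

For BNs there is a convenient sufficient condition on the graph. Call a vertex
\emph{varied} if its CPT contains a varied parameter.

\begin{corollary}
\label{cor:bn}
If no varied vertex of a BN is an ancestor of another, then $\tilde P$ is the
unique I-projection of $P$ onto $\Ls$.
\end{corollary}

\begin{proof}
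Each $Q(E_i)$, $i\in[r]$, is the probability of a configuration of the parents
of a varied vertex. It depends only on the CPTs of the proper ancestors of that
vertex, which are fixed. Theorem~\ref{thm:main} applies.
\end{proof}

The features of a naive Bayes classifier have no children, so any of their
parameters may be varied together. This is \cite[Theorem~5]{LR}. The same holds
for the features other than the super-parent in a super-parent one-dependence
classifier. Corollary~\ref{cor:bn} also covers the illustration in
\cite[Section~5]{LR} in which distributions of $Y_3$ given $Y_1$ and of $Y_5$
given $Y_2$ are altered, a case that satisfies (D) but not (P).

\section{Discussion}

Whether proportional covariation is always optimal for a given choice of varied
parameters is decided by one question: can the covaried parameters change the
probability that an altered distribution is used? Simple, complete and ordered
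analyses are three ways of ensuring that they cannot. In a BN the question
concerns the probabilities of $r$ parent configurations. Divisibility alone does
not answer it, because a covaried parameter can act through an intermediate
vertex. For instance, the first pair labelled complete in the application of
\cite[Table~5]{LR} has the same chain structure as Example~\ref{ex:counter}.

Theorem~\ref{thm:iff} concerns optimality for all original values $\theta_C$,
and does not exclude optimality at particular values when its condition fails.
The argument also relies on the logarithm turning monomials into sums, so it
does not settle the corresponding questions for other $\phi$-divergences or for
the Chan--Darwiche distance.

\begin{thebibliography}{10}

\bibitem{Castillo1997}
E.~Castillo, J.~M. Guti\'errez and A.~S. Hadi.
Sensitivity analysis in discrete Bayesian networks.
\emph{IEEE Transactions on Systems, Man, and Cybernetics, Part A},
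27:412--423, 1997.

\bibitem{Chan2004}
H.~Chan and A.~Darwiche.
Sensitivity analysis in Bayesian networks: from single to multiple parameters.
In \emph{Proceedings of the 20th Conference on Uncertainty in Artificial
Intelligence}, 2004. arXiv:1207.4124.

\bibitem{Chan2005}
H.~Chan and A.~Darwiche.
A distance measure for bounding probabilistic belief change.
\emph{International Journal of Approximate Reasoning}, 38:149--174, 2005.

\bibitem{Cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{Csiszar1975}
I.~Csisz\'ar.
I-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3:146--158, 1975.

\bibitem{Darwiche2003}
A.~Darwiche.
A differential approach to inference in Bayesian networks.
\emph{Journal of the ACM}, 50:280--305, 2003.

\bibitem{Laskey1995}
K.~B. Laskey.
Sensitivity analysis for probability assessments in Bayesian networks.
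\emph{IEEE Transactions on Systems, Man, and Cybernetics}, 25:901--909, 1995.

\bibitem{Leonelli2017}
M.~Leonelli, C.~G\"orgen and J.~Q. Smith.
Sensitivity analysis in multilinear probabilistic models.
\emph{Information Sciences}, 411:84--97, 2017. Preprint: Sensitivity analysis,
multilinearity and beyond, arXiv:1512.02266.

\bibitem{LR}
M.~Leonelli and E.~Riccomagno.
A geometric characterization of sensitivity analysis in monomial models.
\emph{International Journal of Approximate Reasoning}, 151:64--84, 2022.
arXiv:1901.02058.

\bibitem{Renooij2014}
S.~Renooij.
Co-variation for sensitivity analysis in Bayesian networks: properties,
consequences and alternatives.
\emph{International Journal of Approximate Reasoning}, 55:1022--1042, 2014.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Corollary~\ref{cor:gap}}
\label{sec:proofgap}

For the first expression, subtract from \eqref{eq:identity} the same identity at
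$Q=\tilde P$. For the second, the definition of $\D$ gives
\[
G(Q)=\sum_{y\in\Y}\bigl(Q(y)-\tilde P(y)\bigr)\ln\frac{\tilde P(y)}{P(y)}.
\]
Atoms with empty pattern contribute zero, while for $y\in\Y_H$
\[
Q(y)-\tilde P(y)=\tilde\theta_{H\cap V}
\bigl(\bar\theta_{H\setminus V}-\tilde\theta_{H\setminus V}\bigr)
\prod_{j\in F}\theta_j^{A_{y,j}},
\qquad
\frac{\tilde P(y)}{P(y)}=\alpha_H\frac{\tilde\theta_{H\cap V}}{\theta_{H\cap V}}.
\]
Grouping the atoms by pattern gives the formula. Finally $G(\tilde P)=0$, and if
$G(Q)\geq0$ and $Q\neq\tilde P$ then
$\D(Q\|P)-\D(\tilde P\|P)\geq\D(Q\|\tilde P)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}
\label{sec:proofiff}

Sufficiency is the first claim of Theorem~\ref{thm:main}. For necessity, take
$i\in[r]$ and two members $Q$ and $R=P_\eta$ of $\Ls$, and put
$v=|\eta_{V_i}|\in(0,1)$. For $\varepsilon\in(0,1)$, let the original parameter
$\theta\in\Theta$ equal $\eta$ outside $S_i$ and set
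\[
\theta_j=\varepsilon\eta_j\quad(j\in V_i),\qquad
\theta_j=\frac{1-\varepsilon v}{1-v}\,\eta_j\quad(j\in S_i\setminus V_i).
\]
The proportional covariation of $P=P_\theta$ is $R$. Moreover $d_l=0$ for
$l\neq i$, and
\[
d_i=v\ln\frac1\varepsilon+(1-v)\ln\frac{1-v}{1-\varepsilon v}
\longrightarrow\infty\qquad\text{as }\varepsilon\to0.
\]
The assumed optimality of $R$ and \eqref{eq:identity} give
\[
0\leq\D(Q\|P)-\D(R\|P)=\D(Q\|R)+d_i\bigl(Q(E_i)-R(E_i)\bigr).
\]
On the right only $d_i$ depends on $\varepsilon$, so $Q(E_i)\geq R(E_i)$.
Exchanging $Q$ and $R$ gives equality. \qed

\end{document}
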